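# Residual-as-Teacher without Commutativity: Exact Rates and the Optimal Number of Teacher Calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yamamoto and Wainwright showed that a student who imitates an over-regularized kernel teacher is inconsistent, whereas their residual-as-teacher (RaT) estimator is minimax optimal. Their theorem concerns specially constructed designs whose source and target covariances commute. We remove this restriction and obtain three results.

First, we give a preconditioned form of RaT that attains the minimax risk of each individual source–target pair, up to a constant, with logarithmically many teacher calls. It needs only a constant-factor approximation of the source covariance.

Second, under polynomial eigendecay, we determine the exact rate of the original RaT estimator on non-commuting designs. It remains optimal under malign covariate shift. Under benign shift it is polynomially suboptimal, for every quadratic penalty.

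Third, we bound the risk of the best student with $K$ teacher calls from above and below. These bounds determine the number of calls needed for the minimax rate, including its leading constant.

## 1 Introduction

In distillation, a student model learns from the predictions of a teacher model rather than from labeled data [BCN06, HVD15]. This is useful when the labels come from a source population and the student will be deployed on a different target population. However, a student trained to match the teacher, a procedure called soft matching (SM), also learns the teacher's systematic errors.

**The known separation:** Yamamoto and Wainwright [YW26a] proposed fitting the teacher to the student's residuals instead. Their separation result (Theorem 2 of that paper) takes a kernel ridge teacher with a fixed penalty $\lambda>0$. It asserts that there exist a kernel and designs, with source eigenvalues of order $j^{-2\alpha}$ and target eigenvalues of order $j^{-2\beta}$, on which SM has constant risk and RaT attains the minimax rate $n^{-2\beta/(2\alpha+1)}$.

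The proof diagonalizes both covariances in one basis, which is generally impossible for sampled covariates, even when the two populations coincide. The authors ask whether RaT is optimal beyond this class. Their theorem also compares one teacher call (SM) with the limit of infinitely many (RaT), leaving open how many calls are needed.

**Our contributions:** We strengthen the separation theorem in three ways.

- Theorem 1 gives a residual-based student, called P-RaT, that is minimax optimal for each individual pair of designs. It assumes neither commutativity nor eigendecay.
- Theorem 2 proves a separation for every kernel and every design in a non-commuting class. This class contains the construction of [YW26a], as well as i.i.d. designs. RaT is minimax over this class if and only if $\alpha\ge\beta$. For $\alpha<\beta$, its exact rate is $n^{-2\alpha/(4\alpha-2\beta+1)}$.
- Theorem 3 extends the lower bound for SM to all adaptive randomized students with $K$ calls. The number of calls necessary and sufficient for the minimax rate is
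$$(1+o(1))\,\frac{\max\{\alpha,\beta\}}{2\alpha+1}\cdot\frac{\log n}{\log\frac{B+1}{B-1}},$$
where $B$ is the factor within which the source covariance is known.

**Related work:** Later papers give a separation for language-model distillation [HZS26] and a one-step method for covariate shift [YW26b]. They concern different models and procedures.

For estimators that see the source data, kernel regression under covariate shift is studied in [MPW23, Wan23]. Optimal linear filters and instance-wise minimax risks appear in [LHL21, PWX24, LZCF25]. Our filtering step and Lemma 2 adapt those results; the new point is that a few answers from a biased teacher suffice. Our upper bound for RaT uses the idea behind regularization in Hilbert scales [Nat84].

Chebyshev iteration is classical [Gre97], and preconditioning by a statistically similar problem is familiar in distributed optimization [SSZ14, AS15]. Lower bounds for solving linear systems from matrix–vector products are given in [NY83, BHSW20, DEM26, Sha26]. We borrow the hidden Wishart technique from [BHSW20], and our ensemble is suggested by the behavior of conjugate gradients on Wishart matrices [DT21]. Those bounds do not yield Theorem 3, where the instance must respect eigendecay and a norm constraint, the answers are noisy, and the loss is a target norm.

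**Paper organization:** Section 2 describes the model and the methods. Section 3 states the results, and Section 4 proves them. Section 5 lists what remains open, and Appendix A treats random designs.

## 2 Problem and method formulation

### 2.1 Target/source data and student/teacher pairs

Let $\mathcal H$ be a separable reproducing kernel Hilbert space with feature map $\phi$ and norm $\|\cdot\|$. We fix source covariates $x_1,\dots,x_n$ and target covariates $\tilde x_1,\dots,\tilde x_m$. The source responses are $y_i=f^*(x_i)+w_i$, with independent $w_i\sim N(0,\sigma^2)$. Define
$$\Sigma=\frac1n\sum_i\phi(x_i)\otimes\phi(x_i),\qquad T=\frac1m\sum_j\phi(\tilde x_j)\otimes\phi(\tilde x_j).$$
Write $\|f\|_A^2=\langle f,Af\rangle$, so that $\|f\|_T^2$ is the mean square of $f$ over the target covariates. Scalars added to operators denote multiples of the identity. Let $P$ be the projection onto $\mathcal H_m=\operatorname{range}(T)$.

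The truth lies in a known closed subspace $\mathcal H_0\supseteq\mathcal H_m$, and we set
$$\operatorname{Risk}(\hat f)=\sup_{f^*\in\mathcal H_0,\ \|f^*\|\le R}\mathbb E\|\hat f-f^*\|_T^2,\qquad \varepsilon=\frac{\sigma^2}{nR^2}.$$
The set-up of [YW26a] is the case $\mathcal H_0=\mathcal H_m$.

**Teacher calls:** Given a function $f$, the teacher runs kernel ridge regression with penalty $\lambda$ on the residuals $f(x_i)-y_i$. Its answer $g(f)$ satisfies
$$\lambda g(f)=A(f-f^*)-\zeta,\qquad A=\lambda\Sigma(\Sigma+\lambda)^{-1},\qquad \zeta=\frac{\lambda}{n}(\Sigma+\lambda)^{-1}\sum_iw_i\phi(x_i).\tag{1}$$
With $\ell=1+\|\Sigma\|_{\rm op}/\lambda$, we have
$$\Sigma/\ell\preceq A\preceq\Sigma,\qquad A\preceq\lambda(1-1/\ell),\qquad \operatorname{Cov}(\zeta)\preceq\varepsilon R^2A.\tag{2}$$

A *$K$-call student* knows the kernel, the target covariates and all parameters. It accesses the source data only through $K$ calls, which may be adaptive and randomized. Our algorithms use only the target values of $g(f)$, which determine $Pg(f)$. Our lower bounds allow the student to see all of $g(f)$.

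**SM and RaT:** The SM estimate with parameter $\gamma>0$ is $-(T+\gamma)^{-1}Tg(0)$. For a penalty $\frac m2\langle f,\Omega f\rangle$ on $\mathcal H_m$, the RaT fixed point solves
$$Tg(f)+\Omega f=0,\qquad f\in\mathcal H_m.\tag{3}$$
The estimator in the separation theorem of [YW26a] has $\Omega=\gamma I$. We consider only penalties for which (3) has a unique solution on the designs under study.

### 2.2 Preconditioned residual-as-teacher

Suppose that the student knows a bounded *reference operator* $\Psi\succeq0$ and a number $B\ge1$ such that
$$B^{-1}(\Psi+\varepsilon)\preceq\Sigma+\varepsilon\preceq B(\Psi+\varepsilon).\tag{4}$$
For example, under a bounded density ratio one can take $\Psi=T$ (see Appendix A). Assume $\varepsilon\le\lambda/2$, and put
$$q=\frac{B-1}{B+1},\qquad \kappa=\frac{\varepsilon\lambda}{\lambda-\varepsilon},\qquad \varphi(x)=\frac{(\lambda+\kappa)x}{x+\lambda-\varepsilon}.$$
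The preconditioner is $M=P\varphi\big((\Psi+\varepsilon)/B\big)P$, acting on $\mathcal H_m$.

> **P-RaT algorithm:** Fix $K\ge1$ and a bounded linear filter $W:\mathcal H_0\to\mathcal H_m$. Start from $f^0=0$.
>
> 1. For $i=1,\dots,K$, call the teacher at $f^{i-1}$ and set
> $$f^i=f^{i-1}-\frac{1}{r_i}M^{-1}\big\{\lambda Pg(f^{i-1})+\kappa f^{i-1}\big\},\qquad r_i=\frac{B^2+1}2+\frac{B^2-1}2\cos\frac{(2i-1)\pi}{2K}.$$
> 2. Return $Wf^K$.

The iterate $f^K$ is deliberately under-regularized, and the filter removes its excess variance. Unlike in RaT, the reported function therefore differs from the one whose residuals are balanced.

## 3 Main results

### 3.1 Risk bounds for arbitrary designs

Let $J$ be the compression of $\Psi+\varepsilon$ to $\mathcal H_0$. With all operators restricted to $\mathcal H_0$, define
$$V(W)=\|T^{1/2}(W-I)\|_{\rm op}^2+\varepsilon\|T^{1/2}WJ^{-1/2}\|_{\rm HS}^2,\qquad V^*=\inf_WV(W).$$
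This convex criterion involves no source data. We also need a coverage condition:
$$\|f\|_\Sigma^2\le B\varepsilon\|f\|^2\quad\text{for all }f\in\mathcal H_0\text{ with }Pf=0.\tag{5}$$
It is vacuous when $\mathcal H_0=\mathcal H_m$.

> **Theorem 1 (Instance-wise optimality).** Consider any kernel and designs satisfying (4) and (5), with $\varepsilon\le\lambda/2$. Suppose that $\lambda q^{2K}\le\varepsilon$, which holds once $K\ge\frac B4\log(\lambda/\varepsilon)$. Then P-RaT, with any filter such that $V(W)\le2V^*$, satisfies
> $$\operatorname{Risk}(Wf^K)\le C\,B^3\ell\;\inf_{\tilde f}\operatorname{Risk}(\tilde f).$$
> Here $C$ is universal, and the infimum is over all estimators that see the entire labeled source sample.

The proof is in Section 4.1. The theorem shows that a fixed teacher bias costs only a constant factor in risk, whatever the spectra of the two designs.

### 3.2 Separation without commutativity

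From now on $\mathcal H_0=\mathcal H$ and $B>1$. As in [YW26a], take $\alpha>1/2$ and $1/2<\beta<\alpha+1/2$. Let $(t_j,e_j)$ be the eigenpairs of $T$ in decreasing order, and let $\Pi_k$ project onto $\operatorname{span}\{e_j:j\le k\}$. Assume that
$$t_j\le c_+j^{-2\beta}\ \text{ for all }j,\qquad t_j\ge c_-j^{-2\beta}\ \text{ for }j\le\varepsilon^{-1/(2\alpha)}.\tag{6}$$

Let $\mathcal C$ be the class of source designs of size $n$ that satisfy (4) with $\Psi=T^{\alpha/\beta}$. Condition (5) then holds automatically. For a suitable $B$, the class contains the commuting designs of [YW26a] whose dimension is large enough for (6).

Lower bounds that vary the design require $\mathcal C$ to be large. We call the model *rich* if $\phi$ maps onto $\mathcal H$, as for a linear kernel, and $n\ge C\varepsilon^{-1/(2\alpha)}$ for a large enough $C$. For fixed $(\sigma,R)$, the second requirement holds for all large $n$.

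Below, the constants $c,C,\varepsilon_0$ and those hidden in $\lesssim$ depend only on $(\alpha,\beta,\lambda,B,c_\pm)$. Set
$$s=2\alpha-2\beta+1>0,\qquad a=\min\{\alpha,\beta\},\qquad K^*=\frac{\max\{\alpha,\beta\}}{2\alpha+1}\cdot\frac{\log(1/\varepsilon)}{\log(1/q)}.$$

> **Theorem 2 (Separation of SM, RaT and P-RaT).** Assume (6) and $\varepsilon\le\varepsilon_0$. For every kernel and every design in $\mathcal C$:
>
> **(a) SM lower:** For every $\gamma>0$, the SM estimate has risk at least $cR^2$.
>
> **(b) Minimax lower:** Every estimator has risk at least $cR^2\varepsilon^{2\beta/(2\alpha+1)}$.
>
> **(c) P-RaT upper:** With $\lceil K^*\rceil$ calls and $W=\Pi_k$, where $k=\varepsilon^{-1/(2\alpha+1)}$, P-RaT has risk at most $CR^2\varepsilon^{2\beta/(2\alpha+1)}$.
>
> **(d) RaT upper:** With $\gamma=\lambda^{-1}\varepsilon^{2(\alpha+\beta)/(2a+s)}$, RaT has risk at most $CR^2\varepsilon^{2a/(2a+s)}$.
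>
> If the model is rich, then in addition:
>
> **(e) RaT lower:** For every quadratic penalty $\Omega$, there is a design in $\mathcal C$ on which RaT has risk at least $cR^2\varepsilon^{2a/(2a+s)}$.

The proof is in Section 4.2. There are two regimes.

**Malign or bounded shift ($\alpha\ge\beta$):** Here $2a+s=2\alpha+1$. The estimator of [YW26a], with the same tuning, is minimax on every design in $\mathcal C$.

**Benign shift ($\alpha<\beta$):** The RaT exponent $2\alpha/(2\alpha+s)$ is strictly smaller than the minimax exponent $2\beta/(2\beta+s)$. For instance, $(\alpha,\beta)=(1,5/4)$ gives $n^{-4/5}$ instead of $n^{-5/6}$. This happens for every $B>1$, so the optimality proved in [YW26a] fails under arbitrarily small relative perturbations of $\Sigma$. The cause is that a coordinate shrunk by the student leaves a residual, which contaminates a coordinate that matters more to the target.

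### 3.3 The number of teacher calls

Let $\mathfrak M_K$ be the infimum, over all $K$-call students, of the largest risk over $\mathcal C$. Put $\omega=\min\{1,\beta/\alpha\}$.

> **Theorem 3 (Risk after $K$ calls).** Assume (6) and $\varepsilon\le\varepsilon_0$, and suppose that the model is rich. For every $K\ge1$,
> $$c\Big\{\varepsilon^{\frac{2\beta}{2\alpha+1}}+K^{-8\beta-18}q^{2\omega K}\Big\}\le\frac{\mathfrak M_K}{R^2}\le C\Big\{\varepsilon^{\frac{2\beta}{2\alpha+1}}+q^{2\omega K}\Big\}.$$
> P-RaT attains the upper bound, for which richness is not needed.

The proof is in Section 4.3. Since $q^{2\omega K^*}=\varepsilon^{2\beta/(2\alpha+1)}$, the minimax rate is attained with $\lceil K^*\rceil$ calls and requires $K^*-O(\log K^*)$ calls. In particular, no student with a bounded number of calls is uniformly consistent, however it processes the answers.

**The exponent $\omega$:** Coordinate $k$ affects the answers at scale $k^{-\alpha}$. It can be hidden behind the unresolved error in the leading coordinates until $q^K\approx k^{-\alpha}$, and missing it costs $k^{-2\beta}$. This explains the slower decay when $\alpha>\beta$.

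**The role of commutativity:** If $\Sigma$ is known to be diagonal in the basis $(e_j)$, two calls suffice. The answers at $0$ and at $\sum_{t_j>0}e_j$ determine $Pg$ on all of $\mathcal H_m$.

**Comparison with Picard iteration:** Run the iteration of [YW26a] from zero, with stepsize $\eta\le1$, on a diagonal design with $\Sigma_{jj}\asymp j^{-2\alpha}$. Its update is $f_j\leftarrow t_j(f_j-\eta g_j)/(t_j+\eta\gamma)$. When $f^*=Re_j$, the mean of $f_j$ stays in $[0,R]$ and grows by at most $R\Sigma_{jj}/\lambda$ per call. Taking $j$ to be a small multiple of $\varepsilon^{-1/(2\alpha+1)}$ shows that it needs at least of order $\varepsilon^{-2\alpha/(2\alpha+1)}$ calls to reach the minimax rate.

## 4 Proofs

### 4.1 Proof of Theorem 1

We use two lemmas. Write $f^K-f^*=\Delta+\nu$, where $\Delta$ is deterministic and $\nu$ is centered.

> **Lemma 1.** Under (4), (5) and $\varepsilon\le\lambda/2$,
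> $$\|\Delta\|_J^2\le B\ell\,(20B\varepsilon+8\lambda q^{2K})R^2,\qquad \operatorname{Cov}(J^{1/2}\nu)\preceq4B\ell\,\varepsilon R^2.$$

> **Lemma 2.** Let $F$ range over positive operators on $\mathcal H_0$ with trace at most one, and put $\Gamma(F)=F^{1/2}(I+F^{1/2}JF^{1/2}/\varepsilon)^{-1}F^{1/2}$. Then $V^*=\sup_F\operatorname{tr}(T\Gamma(F))$. Under (4), every estimator has risk at least $R^2V^*/(1152B)$.

Let $e=J^{1/2}(f^K-f^*)$. Lemma 1 and $\lambda q^{2K}\le\varepsilon$ give $\mathbb E[e\otimes e]\preceq32B^2\ell\varepsilon R^2$. Since $Wf^K-f^*=(W-I)f^*+WJ^{-1/2}e$, the risk is at most $64B^2\ell R^2V(W)$. The theorem now follows from Lemma 2.

**Proof of Lemma 1:** Direct calculation gives $A+\kappa=\varphi(\Sigma+\varepsilon)$. The function $\varphi$ is operator monotone, and $\varphi(B^2x)\le B^2\varphi(x)$. Let $E=P(A+\kappa)P$, acting on $\mathcal H_m$. By (2) and (4),
$$M\preceq E\preceq B^2M,\qquad \|f\|_J^2\le B\ell\,\|f\|_{A+\kappa}^2\quad\text{for }f\in\mathcal H_0.\tag{7}$$

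The expression in braces in the algorithm equals $Ef^{i-1}-P(Af^*+\zeta)$. With $p(x)=\prod_i(1-x/r_i)$, it follows that
$$f^K=E^{-1/2}(I-Q)E^{-1/2}P(Af^*+\zeta),\qquad Q=p(E^{1/2}M^{-1}E^{1/2}).$$
The polynomial $p$ is the Chebyshev polynomial of $[1,B^2]$, normalized so that $p(0)=1$. Its maximum modulus on that interval is $2q^K/(1+q^{2K})$, so $\|Q\|_{\rm op}\le\min\{1,2q^K\}$. By (2), $\operatorname{Cov}(E^{1/2}\nu)\preceq4\varepsilon R^2$. The covariance claim follows because $\|J^{1/2}E^{-1/2}\|_{\rm op}^2\le B\ell$.

For the bias, note that $\bar f=E^{-1}PAf^*$ minimizes $\|f-f^*\|_A^2+\kappa\|f\|^2$ over $\mathcal H_m$. By (5) and $\kappa\le2\varepsilon$, the value at $Pf^*$ is at most $3B\varepsilon R^2$. Hence
$$\|\bar f-f^*\|_{A+\kappa}^2\le6B\varepsilon R^2+2\kappa R^2\le10B\varepsilon R^2.$$
Also $\|\bar f\|_E^2=\langle\bar f,Af^*\rangle\le\|\bar f\|_E\|f^*\|_A$, so $\|\bar f\|_E^2\le\lambda R^2$. Therefore $\|\mathbb Ef^K-\bar f\|_E^2\le4q^{2K}\lambda R^2$. The triangle inequality and (7) finish the proof. ∎

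**Proof of Lemma 2:** The first term of $V(W)$ equals $\max_F\operatorname{tr}\big(T(W-I)F(W-I)^*\big)$. The set of $F$ is convex and weak-\* compact. The resulting objective is convex and continuous in $W$. It is affine in $F$, and weak-\* continuous because $T$ has finite rank. By Sion's minimax theorem, we may minimize over $W$ first. Completing the square gives the minimum
$$\operatorname{tr}\big(T\{F-F(F+\varepsilon J^{-1})^{-1}F\}\big)=\operatorname{tr}(T\Gamma(F)).$$

Now draw $f^*\sim N(0,\tau F)$ with $\tau=R^2/(24B)$. The posterior is Gaussian with covariance
$$\Gamma'=\tau F^{1/2}\big(I+\tau F^{1/2}\Sigma F^{1/2}/(\varepsilon R^2)\big)^{-1}F^{1/2}\succeq\tau\Gamma(F),$$
where we used (4).

For $\xi\sim N(0,\Gamma')$, the variable $\|\xi\|_T^2$ has mean $v=\operatorname{tr}(T\Gamma')$ and second moment at most $3v^2$. By the Paley–Zygmund inequality, it is at least $v/2$ with probability at least $1/12$. By Anderson's inequality, the same holds for the loss of any estimator. Markov's inequality gives $\mathbb P(\|f^*\|>R)\le1/24$. The risk is therefore at least $v/48$, and we take the supremum over $F$. ∎

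### 4.2 Proof of Theorem 2

Write $\psi_j=t_j^{\alpha/\beta}$ and $f_j=\langle f,e_j\rangle$. On $\mathcal C$ we have $\ell\lesssim1$.

#### 4.2.1 Proof of the lower bounds (a) and (b)

For (a), take $f^*=Re_1$. By (1) and (2), the first coordinate of the SM estimate has mean $\frac{t_1}{t_1+\gamma}RA_{11}/\lambda\le R(1-1/\ell)$. Its risk is thus at least $t_1R^2/\ell^2$.

For (b), apply Lemma 2 with $F=\Pi_k/k$ and $k=\varepsilon^{-1/(2\alpha+1)}$. Since $\psi_j/\varepsilon\lesssim k$ for $j>k/2$,
$$V^*\ge\sum_{k/2<j\le k}\frac{t_j}{k+1+\psi_j/\varepsilon}\gtrsim k^{-2\beta}.$$

#### 4.2.2 Proof of the P-RaT bound (c)

Let $1\le k\le\varepsilon^{-1/(2\alpha+1)}$. Then $\max_{j\le k}t_j/\psi_j\lesssim k^{2(\alpha-a)}$ and $\sum_{j\le k}t_j/\psi_j\lesssim k^s$. Also $2(\alpha-a)\le s$ and $\varepsilon k^s\le k^{-2\beta}$. For every $K\ge1$, Lemma 1 therefore gives
$$\frac{\operatorname{Risk}(\Pi_kf^K)}{R^2}\lesssim k^{2(\alpha-a)}(\varepsilon+q^{2K})+\varepsilon k^s+k^{-2\beta}\lesssim k^{2(\alpha-a)}q^{2K}+k^{-2\beta}.$$
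Choose $k=\min\{\varepsilon^{-1/(2\alpha+1)},\,q^{-K/\max\{\alpha,\beta\}}\}$. The first term on the right is then at most the second, so
$$\operatorname{Risk}(\Pi_kf^K)\lesssim R^2\big\{\varepsilon^{2\beta/(2\alpha+1)}+q^{2\omega K}\big\}.\tag{8}$$
Taking $K=\lceil K^*\rceil$ proves (c).

#### 4.2.3 Proof of the RaT bound (d)

Put $k=\varepsilon^{-1/(2a+s)}$ and $\tau=\lambda\gamma=k^{-2(\alpha+\beta)}$. Since $2a+s>2\alpha$, we have $\varepsilon k^{2\alpha}\to0$ as $\varepsilon\to0$. Equation (3) becomes
$$Gf=P(Af^*+\zeta),\qquad G=PAP+\tau T^{-1}\ \text{ on }\mathcal H_m.$$

For every $t>0$ we have $t^{\alpha/\beta}+\tau/t\ge k^{-2\alpha}$, as is seen by comparing $t$ with $k^{-2\beta}$. Moreover $A\succeq\Psi/(B\ell)-\varepsilon$. For small $\varepsilon$, these two facts give $G\succeq c(\Psi+\tau T^{-1})$.

The ratios $\pi_j=t_j/(\psi_j+\tau/t_j)$ are $O(j^{2\alpha-2\beta})$ for $j\le k$, and $O(j^{-4\beta}/\tau)$ for $j>k$. Thus
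$$\max_j\pi_j\lesssim k^{2(\alpha-a)},\qquad\sum_j\pi_j\lesssim k^s.$$
By (2), the variance is at most $\varepsilon R^2\operatorname{tr}(TG^{-1})\lesssim\varepsilon R^2k^s$.

The mean $\bar f$ minimizes $\mathcal L(f)=\|f-f^*\|_A^2+\tau\|f\|_{T^{-1}}^2$ over $\mathcal H_m$. Using $A\preceq B(\Psi+\varepsilon)$, we get
$$\|\bar f-\Pi_kf^*\|_G^2=\mathcal L(\Pi_kf^*)-\mathcal L(\bar f)\lesssim(k^{-2\alpha}+\varepsilon+\tau k^{2\beta})R^2\lesssim k^{-2\alpha}R^2.$$
Hence $\|\bar f-f^*\|_T^2\lesssim(k^{-2\alpha}\max_j\pi_j+k^{-2\beta})R^2\lesssim k^{-2a}R^2$. Since $\varepsilon k^s=k^{-2a}$, this proves (d).

#### 4.2.4 Proof of the RaT lower bound (e)

**A family of designs:** Let $d$ be the number of indices with $\psi_j>(B-1)\varepsilon$, so that $d\asymp\varepsilon^{-1/(2\alpha)}$. Suppose that $\Sigma$ is supported on the first $d$ coordinates, and that on those coordinates
$$\Psi/B\preceq\Sigma\preceq B\Psi.\tag{9}$$
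Then (4) holds. Richness gives $d\le n$, so $\Sigma$ is the second moment operator of some design in $\mathcal C$. We specify such designs through $A$, using the operator monotone inverse map $\Sigma=A(I-A/\lambda)^{-1}$.

The *base design* is $\Sigma=\Psi\Pi_d$. Its operator $A$ is diagonal, with entries $a_j\asymp\psi_j$ for $j\le d$.

For $\alpha\ge\beta$, part (e) follows from (b). So let $\alpha<\beta$ and $k=\varepsilon^{-1/(2\alpha+s)}\le d$. On the base design, RaT has the form $S(f^*+A^\dagger\zeta)$ for a linear map $S$, where $A^\dagger$ is the pseudo-inverse. The first $d$ coordinates of $A^\dagger\zeta$ are independent, with variances $\varepsilon R^2/\psi_j$.

**Case 1: $S_{jj}\ge1/2$ for all $2\le j\le k$.** The variance is at least $\frac14\varepsilon R^2\sum_{2\le j\le k}t_j/\psi_j\gtrsim\varepsilon R^2k^s=R^2k^{-2\alpha}$, as required.

**Case 2: $S_{jj}<1/2$ for some $2\le j\le k$.** Let $\mu$ be the supremum of $|(\mathbb E\hat f-f^*)_1|/\|f^*\|$ over nonzero $f^*$ and designs in $\mathcal C$. By linearity, the worst-case risk is at least $t_1\mu^2R^2$.

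Define $A'$ by replacing the block of $A$ on coordinates $\{1,j\}$ with
$$\begin{pmatrix}a_1&\vartheta\sqrt{a_1a_j}\\ \vartheta\sqrt{a_1a_j}&(1+\vartheta^2)a_j\end{pmatrix}.$$
Then $(1-\vartheta)^2A\preceq A'\preceq(1+\vartheta)^2A$. Since $a_1/\lambda$ is bounded away from one, (9) holds for $A'$ when $\vartheta\in(0,1)$ is a small constant. Put $r=\sqrt{a_j/a_1}$, so that $k^{-\alpha}\lesssim r\le1$. It suffices to show that $\mu\ge\vartheta r/12$.

Suppose not. Let $\bar f$ be the mean of RaT on the base design when $f^*=e_j$, and let $\delta=\bar f-e_j$. Then $|\delta_j|\ge1/2$ and $|\delta_1|\le\mu$. Let $\delta'$ agree with $\delta$ except that
$$\delta'_1=(1+\vartheta^2)\delta_1-\vartheta r\delta_j,\qquad\delta'_j=\delta_j-\vartheta\delta_1/r.$$
Multiplying out gives $A'\delta'=A\delta$. By (1) and (3), $\bar f$ is therefore also the mean of RaT on the design $A'$ with truth $f'=\bar f-\delta'$.

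We have $\|f'\|\le1+\mu+|\delta_1'|+\vartheta\mu/r\le2+|\delta'_1|$. Hence $|\delta'_1|\le\mu(2+|\delta'_1|)$, which gives $|\delta'_1|\le4\mu$. But then
$$\vartheta r/2\le\vartheta r|\delta_j|\le2|\delta_1|+|\delta_1'|\le6\mu,$$
a contradiction. ∎

### 4.3 Proof of Theorem 3

The upper bound is (8), and the first term of the lower bound is Theorem 2(b). That term dominates when $K>K^*$. Since $\mathfrak M_K$ is non-increasing, it remains to prove
$$\mathfrak M_K\gtrsim R^2K^{-8\beta-18}q^{2\omega K}\qquad\text{for }K_0\le K\le K^*.\tag{10}$$
We first choose the constant $K_0$ large, and then $\varepsilon_0$ small.

Let $\mathcal W_p(N)$ be the $p$-dimensional Wishart law with $N$ degrees of freedom and identity scale. Set
$$D=K^4,\qquad N=\Big\lceil\frac{D}{q^2(1-1/K)}\Big\rceil,\qquad Z=\frac{S_0}{N-D},\quad S_0\sim\mathcal W_D(N).$$
We use the following standard facts about $S\sim\mathcal W_p(\nu)$ with $\nu\ge p$.

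- **(W1)** If $S=\begin{pmatrix}w&u^\top\\u&S'\end{pmatrix}$ with $w$ scalar, then $u\mid w\sim N(0,wI)$. Moreover $S'-uu^\top/w\sim\mathcal W_{p-1}(\nu-1)$ is independent of $(w,u)$ [Mui82, Theorem 3.2.10].
- **(W2)** If $U\in\mathbb R^{p\times2}$ has orthonormal columns, then $(U^\top S^{-1}U)^{-1}\sim\mathcal W_2(\nu-p+2)$ [Mui82, Theorem 3.2.11].
- **(W3)** With probability at least $1-2e^{-x^2/2}$, the eigenvalues of $S^{1/2}$ lie within $\sqrt p+x$ of $\sqrt\nu$ [DS01, Theorem II.13].

The key step says that $K$ products leave a Gaussian uncertainty of size about $q^K$ in a bilinear form of $Z^{-1}$.

> **Lemma 3.** Let $K\ge K_0$, and let $z,b\in\mathbb R^D$ have Gram determinant $\mathcal D>0$. Consider a deterministic algorithm that makes $K$ adaptive products with $Z$. There is a $\sigma$-field, containing all its answers, conditionally on which $z^\top Z^{-1}b$ is Gaussian. The conditional variance is at least $c\,q^{2K}\mathcal D/D$ with probability at least $1-e^{-cK^2}$.

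We first deduce (10), and then prove the lemma.

#### 4.3.1 Construction of the hard instances

Set
$$\rho=RD^{-\alpha-1},\qquad h=\rho\,q^KK^{-5}=Rq^KK^{-4\alpha-9}.$$
Since $K\le K^*$ and $2\max\{\alpha,\beta\}<2\alpha+1$, we have
$$\varepsilon R^2/h^2\to0\quad\text{as }\varepsilon\to0,\text{ uniformly in }K.\tag{11}$$

Let $\mathcal I=\{D+1,\dots,2D\}$. We hide one further coordinate $k$. If $\alpha\le\beta$, take $k=2D+1$. If $\alpha>\beta$, take $k=\lfloor c_0(R/h)^{1/\alpha}\rfloor$ for a small constant $c_0$. In both cases $2D<k=o(\varepsilon^{-1/(2\alpha)})$, and substitution gives
$$\frac{h^2}{\psi_k}\le\frac{R^2}{200},\qquad\frac{t_kh^2}{\psi_k}\gtrsim R^2K^{-8\beta-18}q^{2\omega K}.\tag{12}$$

**The design:** Fix $z\in\mathbb R^{\mathcal I}$ of length $K^{-2}$, and define $L(u_{\mathcal I},u_k)=(u_{\mathcal I},\,z^\top u_{\mathcal I}+u_k)$. Start from the base design of Section 4.2.4, and replace the block of $A$ on $\mathcal I\cup\{k\}$ by
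$$\Psi^{1/2}L^\top\operatorname{diag}(Z,1)\,L\,\Psi^{1/2}.$$

Let $\mathcal G$ be the event in (W3) for $S_0$ with $x=4$, so that $\mathbb P(\mathcal G)\ge0.99$. Since $D/N\le q^2(1-1/K)$ and $B=(1+q)/(1-q)$, on $\mathcal G$ the spectrum of $\operatorname{diag}(Z,1)$ lies in $[B^{-1}(1+c/K),\,B(1-c/K)]$. The singular values of $L$ are $1+O(K^{-2})$. The block has norm $O(K^{-4})$, so on it $A\preceq\Sigma\preceq(1+O(K^{-4}))A$. Thus (9) holds on $\mathcal G$, and the design belongs to $\mathcal C$.

**The regression function:** Let $f^*$ vanish outside the block. On the block, put
$$u^*=\Psi^{1/2}f^*,\qquad u^\circ=u^*+\Psi^{1/2}A^{-1}\zeta.$$
On $\mathcal G$, the noise $u^\circ-u^*$ has conditional covariance $\Xi=\varepsilon R^2\Psi^{1/2}\Sigma^{-1}\Psi^{1/2}\preceq B\varepsilon R^2$. Given $Z$, draw
$$u^*\sim N\big(0,\ \operatorname{diag}(\rho^2Z^{-2},h^2)-\Xi\big).$$
This covariance is positive by (11). Conditionally on $Z$, the variables
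$$b=Zu^\circ_{\mathcal I}\sim N(0,\rho^2I),\qquad\eta=u^\circ_k\sim N(0,h^2)$$
are then independent, and their law does not depend on $Z$.

By (1), a query $f$ with $u=\Psi^{1/2}f$ receives, on the block, the answer
$$\lambda g(f)=\Psi^{1/2}L^\top\big(Zu_{\mathcal I}-b,\ z^\top u_{\mathcal I}+u_k-\theta\big),\qquad\theta=z^\top Z^{-1}b+\eta.\tag{13}$$
Off $\mathcal G$, we draw $(b,\eta)$ from the same law and define the answers by (13). In the resulting experiment, $Z$, $b$ and $\eta$ are independent.

The answers outside the block involve only independent noise with a fixed law, which we absorb into the student's random seed. Given the seed, $b$ and $\theta$, each call therefore amounts to one product with $Z$.

#### 4.3.2 The hidden coordinate cannot be recovered

Let $\hat\eta=\sqrt{\psi_k}\,\hat f_k$ and $X=z^\top Z^{-1}b$. Fix the seed, and fix a vector $b$ whose component $b_\perp$ orthogonal to $z$ has length at least $\rho$. Then $\mathcal D\ge\rho^2K^{-4}$.

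For each real $x$, run the student with $\theta$ replaced by $x$ in (13). This is a deterministic algorithm. Let $\hat\eta_x$ be its output, and let $\mathcal T_x$ and $v_x$ be the $\sigma$-field and variance from Lemma 3. Since $cq^{2K}\rho^2K^{-8}\ge h^2$, we have $\mathbb P(v_x<h^2)\le e^{-cK^2}$.

Let $p_h$ be the $N(0,h^2)$ density. Given $Z$, the variable $\theta$ has density $p_h(\cdot-X)$. Hence
$$\mathbb P\big(|\hat\eta-\eta|\le h/4,\ |\theta|\le\rho\big)=\int_{-\rho}^{\rho}\mathbb E\Big[p_h(x-X)\,\mathbf 1\{|\hat\eta_x-x+X|\le h/4\}\Big]dx.\tag{14}$$

Condition on $\mathcal T_x$, and suppose that $v_x\ge h^2$. Weighting the law of $X$ by $p_h(x-X)$ gives a multiple of a Gaussian law with variance $(v_x^{-1}+h^{-2})^{-1}\ge h^2/2$. An interval of length $h/2$ carries at most a fraction $1/(2\sqrt\pi)<0.29$ of its mass. When $v_x<h^2$, we use $p_h\le1/(2h)$ instead. Since $\int\mathbb E\,p_h(x-X)\,dx=1$, the right side of (14) is at most
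$$0.29+(\rho/h)e^{-cK^2}=0.29+q^{-K}K^5e^{-cK^2}\le0.3.$$

Each of the following events has probability at most $0.01$:

- $\mathcal G^c$.
- $\|b_\perp\|<\rho$, because $\|b_\perp\|^2/\rho^2\sim\chi^2_{D-1}$.
- $\mathcal G\cap\{|\theta|>\rho\}$, because $\mathbb E[\theta^2\mid Z]\le B^2K^{-4}\rho^2+h^2$ on $\mathcal G$.
- $\mathcal G\cap\{\|f^*\|>R\}$, because $\mathbb E[\|f^*\|^2\mid Z]\le C\rho^2D^{1+2\alpha}+h^2/\psi_k\le R^2/100$ on $\mathcal G$.
- $\mathcal G\cap\{|u_k^*-\eta|>h/8\}$, by (11).

With probability at least $1/2$, therefore, the design lies in $\mathcal C$, $\|f^*\|\le R$, and $|\hat\eta-u_k^*|\ge h/8$. On this event the loss is at least $t_kh^2/(64\psi_k)$. Together with (12), this proves (10).

#### 4.3.3 Proof of Lemma 3

**Eliminating one query at a time:** Let $Y_0=[z,\ b]\in\mathbb R^{D\times2}$. Normalize the first query and rotate it to the first basis vector. Partition $S_0$ as in (W1), and split $Y_0$ into its first row $y^\top$ and the remaining rows $Y'$. The answer reveals $(w,u)$. With $S_1=S'-uu^\top/w$ and $Y_1=Y'-uy^\top/w$, block inversion gives
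$$Y_0^\top S_0^{-1}Y_0=yy^\top/w+Y_1^\top S_1^{-1}Y_1.$$
Any later product with $S_0$ can be computed from $(w,u)$ and one product with $S_1$.

We repeat this step, replacing a zero query by an arbitrary unit vector. Let $\mathcal F_i$ be the information revealed after $i$ steps. By (W1) and rotation invariance, $S_i\sim\mathcal W_{D-i}(N-i)$ is independent of $\mathcal F_i$. The matrix $Y_i$ and the next unit query $v_i$ are $\mathcal F_i$-measurable. The $2\times2$ matrices $G_i=Y_i^\top S_i^{-1}Y_i$ satisfy
$$G_{i+1}=G_i-\frac{Y_i^\top v_iv_i^\top Y_i}{v_i^\top S_iv_i}.\tag{15}$$
In particular, $G_0-G_K$ is $\mathcal F_K$-measurable.

**The determinant shrinks slowly:** Factor $Y_i=U_iC_i$, where $U_i$ has orthonormal columns and $C_i$ is upper triangular. Put $H_i=(U_i^\top S_i^{-1}U_i)^{-1}$, so that $G_i=C_i^\top H_i^{-1}C_i$. Given $\mathcal F_i$, we have $H_i\sim\mathcal W_2(N-D+2)$ by (W2), and $v_i^\top S_iv_i\sim\chi^2_{N-i}$.

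Both $N$ and $N-D$ are of order $K^4$. Apply (W3) with $x$ a small multiple of $K$, and take a union bound. With probability at least $1-e^{-cK^2}$, the eigenvalues of $H_0,\dots,H_K$ lie in $(1\pm1/K)(N-D)$, and $v_i^\top S_iv_i\ge(1-1/K)N$ for all $i<K$.

On this event, (15) and the matrix determinant lemma show inductively that $\det G_i>0$ and
$$\frac{\det G_{i+1}}{\det G_i}=1-\frac{v_i^\top U_iH_iU_i^\top v_i}{v_i^\top S_iv_i}\ge\frac DN-\frac3K\ge q^2-\frac5K.$$
Hence $\det G_K\ge cq^{2K}\det G_0$. Since $\det G_i=(\det C_i)^2/\det H_i$ and $(\det C_0)^2=\mathcal D$, we obtain
$$(\det C_K)^2\ge c\,q^{2K}\mathcal D.\tag{16}$$

**The remaining Gaussian variable:** Write $H=H_K$ and $(c_{ij})=C_K$. Then
$$(G_K)_{12}=c_{11}(H^{-1})_{11}\big(c_{12}-c_{22}H_{12}/H_{22}\big).$$
Let $\mathcal T$ be generated by $\mathcal F_K$, $H_{22}$ and $(H^{-1})_{11}$. The last variable is the reciprocal of $H_{11}-H_{12}^2/H_{22}$. By (W1) with the two indices exchanged, $H_{12}/H_{22}$ is $N(0,1/H_{22})$ given $\mathcal T$.

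It follows that $z^\top Z^{-1}b=(N-D)(G_0)_{12}$ is conditionally Gaussian with variance
$$(N-D)^2(\det C_K)^2\big((H^{-1})_{11}\big)^2/H_{22}.$$
On the event above, (16) shows that this is at least $cq^{2K}\mathcal D/D$. ∎

## 5 Discussion

For kernel ridge teachers, the advantage of residual feedback over imitation does not depend on commutativity. The optimality of the RaT fixed point does depend on it when the shift is benign, and it is restored by fitting more coordinates than are finally reported. Over the class $\mathcal C$, removing the teacher's bias takes $K^*$ calls, up to an additive error of order $\log K^*$.

Several questions remain. The two bounds in Theorem 3 differ by a polynomial factor in $K$. P-RaT requires $\lambda$, $\varepsilon$ and a reference satisfying (4), and we have not studied adaptation to them. Theorem 2(e) does not cover non-quadratic penalties, or penalties chosen using the source design. Finally, we have not addressed the non-kernel part of the question raised in [YW26a].

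## Appendix A: Random designs

> **Proposition 1.** Draw the source and target covariates i.i.d. from $\mathbb P_X$ and $\mathbb Q_X$, with $m\ge n$ and $B_0^{-1}\le d\mathbb P_X/d\mathbb Q_X\le B_0$. Suppose that the kernel has a Mercer expansion under $\mathbb Q_X$ with uniformly bounded eigenfunctions and eigenvalues $\mu_j\asymp j^{-2\beta}$, where $\beta>1/2$. Fix $\sigma$, $R$ and $B>B_0$. With probability tending to one as $n\to\infty$, condition (6) holds with $\alpha=\beta$, and condition (4) holds with $\Psi=T$.

**Proof.** Let $\Sigma_0$ and $T_0$ be the population operators, so that $T_0/B_0\preceq\Sigma_0\preceq B_0T_0$. Boundedness of the eigenfunctions gives
$$\sup_x\|(T_0+\varepsilon)^{-1/2}\phi(x)\|^2\lesssim\sum_j\frac{\mu_j}{\mu_j+\varepsilon}\lesssim\varepsilon^{-1/(2\beta)}=o(n/\log n).$$

We use a dimension-free inequality [Oli10, Lemma 1]. Let $\xi_1,\dots,\xi_n$ be i.i.d. vectors with $\|\xi_i\|^2\le U$ and $\mathbb E[\xi_i\otimes\xi_i]\preceq I$. For $\delta\le1$, their empirical second moment is within $\delta$ of its mean in operator norm, except with probability at most $4n^2e^{-cn\delta^2/U}$.

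Apply this to $B_0^{-1/2}(T_0+\varepsilon)^{-1/2}\phi(x)$ for each sample. There is then a sequence $\delta_n\to0$ such that, with probability tending to one,
$$\pm(\Sigma-\Sigma_0)\preceq\delta_n(T_0+\varepsilon),\qquad\pm(T-T_0)\preceq\delta_n(T_0+\varepsilon).$$
These inequalities imply (4). They also give $t_j\ge(1-\delta_n)\mu_j-\delta_n\varepsilon$, which is the lower bound in (6).

For the upper bound, $\sum_{i>j}t_i$ is at most the trace of $T$ on the complement of the first $j$ Mercer directions. This trace is $O(\sum_{i>j}\mu_i)$. Hence $t_1\lesssim1$ and $j\,t_{2j}\lesssim j^{1-2\beta}$, which proves (6). ∎
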